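# Minimax Rates of Policy Learning for Contextual Bandits with Confounding Bias and Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax rate of offline policy learning in confounded contextual bandits whose contexts and side observations are missing not at random. Chen, Wang, Wang and Yang (2023) reduced this problem to integral equations for bridge functions and bounded the sub-optimality by a joint critical radius of the bridge and test classes. When these classes have complexity exponents $p$ and $q$, their bound is $T^{-1/(2+\max\{p,q\})}$. We analyze a pessimistic algorithm with a cross-fitted loss. Its rate is $T^{-1/r}$, where $r=\max\{2+q,p\}$ if $q$ is an entropy exponent and
$$r=\max\{2+\min\{p,q\},\ p,\ 2+q/2,\ 1+(p+q)/2\}$$
if $q$ is a linear approximation exponent. The latter is a polynomial improvement whenever $p\ne q$. We prove matching lower bounds for all $p,q>0$, for both instrumental and proxy variables.

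## 1 Introduction

Decision rules in medicine and advertising are often learned from logs of past decisions. Such logs have three common defects. The decision maker used information that was never recorded. Some recorded variables were lost, for reasons related to their values. Many actions were rarely tried.

Chen et al. (2023) treat the three defects together. Using instrumental variables (IV) or proxy variables (PV), they express the reward function as the last coordinate of a vector $h$ of bridge functions. This vector solves an integral equation system (IES) $\mathcal T_kh=0$, $k\le K$, where each $\mathcal T_kh$ is a conditional moment. Their Causal-Adjusted Pessimistic (CAP) algorithm searches a hypothesis class $\mathcal H$ with the help of test classes $\Theta_k$. Their main theorems give
$$\mathrm{SubOpt}(\hat\pi)\lesssim\sum_k\|b_k\|_{\mu_k}\,(\varepsilon_{\mathcal H}+\varepsilon_\Theta+\eta).\tag{1}$$
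Here the $b_k$ measure coverage of the optimal policy, and $\varepsilon_{\mathcal H},\varepsilon_\Theta$ are approximation errors. The term $\eta$ is a critical radius of the test classes and of their products with the residuals.

Bound (1) charges the full cost of estimation in the larger of the two classes. However, the learner has no need to recover the bridge functions, and it only has to test whether the conditional moments vanish. This raises a question:

<center><i>How does the best achievable sub-optimality depend on the complexities of the bridge functions and of the conditional moments?</i></center>

We answer it up to logarithmic factors. Let $\mathcal H$ have entropy of order $u^{-p}$ at scale $u$. Let the conditional moments have complexity of order $u^{-q}$, measured by entropy or by width, meaning the dimension of an approximating linear space. With $T$ records the rates are $T^{-1/r}$, with $r$ as follows. Smaller values are better.

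| Regime | Bound (1) | Minimax, entropy | Minimax, width |
|---|---|---|---|
| $q\le p-2$ | $2+p$ | $p$ | $p$ |
| $p-2\le q\le p$ | $2+p$ | $2+q$ | $2+q$ |
| $p\le q\le p+\min\{p,2\}$ | $2+q$ | $2+q$ | $2+p$ |
| $q\ge p+\min\{p,2\}$ | $2+q$ | $2+q$ | $1+(q+\max\{p,2\})/2$ |

The paper makes three contributions. **First,** we sharpen (1) for general bridge classes. The cost of a $d$-dimensional test space falls from $d$ to $\sqrt d$, and $d$ may exceed the sample size. **Second,** we show that the bridge class can be charged through its entropy integral in place of its critical radius, for arbitrary test classes. **Finally,** we prove lower bounds for every entry of the last two columns. One of them shows that the bridge introduced to repair missingness can dictate the rate, even when there are only two policies.

### 1.1 Related Works

**Offline learning under confounding.** The model, the IES, the weights $b_k$ and the pessimistic step are those of Chen et al. (2023). Pessimism in this form goes back to Jin et al. (2021) and Xie et al. (2021). Confidence sets built from minimax losses also appear in Lu et al. (2022) and in the multi-domain framework of Liao et al. (2026). Shao et al. (2024) obtain a $T^{-1/2}$ rate for IV bandits under rate conditions on nuisance estimators. Kallus et al. (2021) observed that dual weights can replace completeness assumptions, and we use this idea in Lemma 4.2.

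**Conditional moment estimation.** Bound (1) rests on the analysis of Dikkala et al. (2020), who argue its optimality when the test class is the image of the hypothesis class under a few operators. Optimality results for kernel IV regression need a sufficiently large first-stage sample (Meunier et al., 2024; Shen et al., 2025). Baquet and Van Bever (2026) note that the first-stage error dominates their bound when a single sample is split proportionally. Those three papers concern estimation of the structural function. We consider policy value, and our lower bounds include the cost of the unknown operator.

**Many instruments and testing.** Removing bias by splitting the sample is due to Angrist and Krueger (1995) and Angrist et al. (1999). The $\sqrt d$ threshold is familiar from testing (Ingster and Suslina, 2003; Mikusheva and Sun, 2022; Breunig and Chen, 2024).

The closest estimator is that of Bibaut et al. (2024), whose cross-fold loss ours generalizes. They treat one equation and a discrete instrument with $d$ balanced cells. Apart from a regularization term, they bound the squared projected error by a product of critical radii at sample sizes $n$ and $n/d$. For an $m$-dimensional class this is about $m\sqrt d/n$, whereas our bound is about $(m+\sqrt{md})/n$. To our knowledge, Theorem 6.4 and the minimax rates above are new.

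### 1.2 Preliminaries

**Notations.** We write $|\cdot|$ for Hilbert norms and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithms. In the results of §7 and their proofs, constants may depend on $(p,q,L)$. We take suprema to be measurable and maxima over policies to be attained.

**Covering numbers.** $N(\mathcal F,u)$ is the least number of closed sup-norm balls of radius $u$, centered in $\mathcal F$, that cover $\mathcal F$. For vectors of functions we use the largest sup-norm of a coordinate.

### 1.3 Roadmap

Section 2 gives the model and §3 outlines the algorithm. Sections 4 and 5 supply its equations and its loss. The finite-sample bounds are in §6, the minimax rates in §7, and two applications in §8. Proofs are in the appendices.

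## 2 Problem Formulation

### 2.1 Observational Process

A trial of a confounded contextual bandit (CCB) has a hidden confounder $U$, a context $X$, an action $A$, a reward $Y$ and side observations. The dataset $\mathcal D$ holds $T$ i.i.d. records. The variables $A$ and $Y$ are always recorded. The context is recorded when its indicator $R_X$ equals one, and likewise for each side observation.

Given the trial, the indicators are independent. We say that an indicator is *caused by* some variables if its conditional law depends only on them. We consider the two models of Chen et al. (2023), without their completeness conditions.

**CCB-IV.** The side observation is $Z$. We have $Y=f(A,X)+\epsilon$, with $\epsilon\perp A\mid(X,U)$ and $Z\perp(U,\epsilon)\mid X$. The indicator $R_X$ is caused by $(Z,X,A)$, and $R_Z$ by $(Z,X)$. The conditional average treatment effect (CATE) is $g^*(x,a)=f(a,x)+\mathbb E[\epsilon\mid X=x]$.

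**CCB-PV.** The side observations are $(Z,W)$, with $W\perp A\mid(U,X)$ and $Z\perp(Y,W)\mid(A,X,U)$. The indicator $R_X$ is caused by $X$, $R_W$ by $(W,X,A)$, and $R_Z$ by $(Z,U,A,X)$. The CATE is $g^*(x,a)=\int\mathbb E[Y\mid u,x,a]\,P(\mathrm du\mid x)$.

### 2.2 Interventional Process

At deployment the context has a known law $\tilde p$, and a policy $\pi\in\Pi$ draws the action from $\pi(\cdot\mid X)$. Define
$$v(g,\pi)=\int g(x,a)\,\pi(\mathrm da\mid x)\,\tilde p(\mathrm dx),\qquad v^\pi=v(g^*,\pi).$$
With $\pi^*$ maximizing $v^\pi$ over $\Pi$, the sub-optimality is $\mathrm{SubOpt}(\pi)=v^{\pi^*}-v^\pi$.

## 3 Cross-fitted CAP Algorithm

### 3.1 Challenges in the Offline Setting

This subsection is motivation only. Consider one equation with residual $\alpha(h)$ and a test space spanned by $d$ orthonormal features $\psi$. The CAP loss is essentially $|\hat m_h|^2$, where $\hat m_h$ averages $\alpha(h)\psi$ over $n$ records. Its bias has order $d/n$ and depends on $h$, so subtracting the minimal loss does not remove it.

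The inner product of two independent averages is unbiased, and its noise at a solution has order $\sqrt d/n$. The difficulty is to keep this gain uniformly over a nonparametric class. A union bound over a net of $\mathcal H$ loses a polynomial factor. We therefore chain the two averages separately.

### 3.2 Algorithm Outline

> **Algorithm 1 (Cross-fitted CAP).**
> *Input:* data $\mathcal D$, classes $\mathcal H$ and $\Pi$, thresholds $e_1,\dots,e_K$.
> 1. With the losses $\mathcal L_k$ of §5, form $\mathrm{CI}=\{h\in\mathcal H:\mathcal L_k(h)\le e_k\text{ for all }k\}$.
> 2. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\inf_{h\in\mathrm{CI}}v(g,\pi)$, where $g$ is the last coordinate of $h$.

If a fold or the set CI is empty, the algorithm returns any policy.

## 4 Causal Identification

Equation $k$ of the IES uses the subsample $\mathcal D_k$ on which certain indicators equal one. Let $\mu_k$ be the law of a trial given this event. In CCB-PV each record also receives an independent uniform action $A'$. Put
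$$\mathcal T_kh=\mathbb E_{\mu_k}[\alpha_k(h)\mid Z_k],$$
with the following ingredients.

| Model | $k$ | $\alpha_k(h)$ | $Z_k$ | Indicators |
|---|---|---|---|---|
| IV | 1 | $h_1(Y,A,Z)-Y$ | $Z$ | $R_Z$ |
| IV | 2 | $g(X,A)-h_1(Y,A,Z)$ | $A,X,Z$ | $R_X,R_Z$ |
| PV | 1 | $h_1(Y,A,X,Z)-Y$ | $A,X,Z$ | $R_X,R_Z$ |
| PV | 2 | $h_2(A,W,X)-h_1(Y,A,X,Z)$ | $A,W,X,Z$ | $R_W,R_X,R_Z$ |
| PV | 3 | $h_3(Y,A,X,A')-h_2(A',W,X)$ | $A,W,X,A'$ | $R_W,R_X$ |
| PV | 4 | $g(X,A')-h_3(Y,A,X,A')$ | $X,A'$ | $R_X$ |

The next definition gives the coverage condition used in the proofs of Chen et al. (2023).

**Definition 4.1 (Coverage).** A policy $\pi$ is *covered* if there are functions $b_k(Z_k)\in L^2(\mu_k)$ with the following properties.

- In CCB-IV, $\mathbb E_{\mu_1}[b_1\mid x,a]=\tilde p(x)\pi(a\mid x)/\mu_1(x,a)$.
- In CCB-PV, $\mathbb E_{\mu_1}[b_1\mid u,x,a]=P(u\mid x)\tilde p(x)\pi(a\mid x)/\mu_1(u,x,a)$.
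- In both models, $b_2\,\mathrm d\mu_2=b_1\,\mathrm d\mu_1$ as signed measures on $Z_2$.
- In CCB-PV, $b_k=\mathrm d\nu/\mathrm d\mu_k$ on $Z_k$ for $k=3,4$. Under $\nu$ we draw $X\sim\tilde p$ and then, independently, $A'\sim\pi(\cdot\mid X)$ and $(A,W,Y)\sim P(\cdot\mid X)$.

The ratios are Radon–Nikodym derivatives and are required to exist.

**Lemma 4.2 (Value identity).** If $\pi$ is covered, then every bounded $h$ satisfies
$$v(g,\pi)-v^\pi=\sum_k\mathbb E_{\mu_k}[b_k\,\mathcal T_kh].$$

*Proof.* See §A. The identity is implicit in Chen et al. (2023). We verify that it needs no completeness.

## 5 Estimation

Split $\mathcal D_k$ into folds $0,1,2$ of size $n_k=\lfloor|\mathcal D_k|/3\rfloor$. Using fold 0 only, choose a finite *dictionary* $\Psi_k$ of feature maps $\psi(Z_k)$ with values in separable Hilbert spaces. Let $\hat{\mathbb E}_i$ be the average over fold $i$. The loss is
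$$\mathcal L_k(h)=\max_{\psi\in\Psi_k}\big\langle\hat{\mathbb E}_1[\alpha_k(h)\psi],\ \hat{\mathbb E}_2[\alpha_k(h)\psi]\big\rangle .$$
For a confidence level $\xi\in(0,1)$, set $t_k=\log(10Kn_k|\Psi_k|/\xi)$.

**Whitened dictionaries.** Given finitely many raw maps $\phi$ with $|\phi|\le1$ and a parameter $\lambda>0$, the whitened dictionary consists of the maps
$$\psi=2^{-1/2}\big(\hat{\mathbb E}_0[\phi\otimes\phi]+\lambda I\big)^{-1/2}\phi.\tag{2}$$
A linear or kernel test class needs a single raw map. An arbitrary test class uses one scalar map for each element of a net.

## 6 Theoretical Results

**Assumption 6.1 (Realizability).** Some $h^\circ\in\mathcal H$ satisfies $\|\mathcal T_kh^\circ\|_{\mu_k}\le\varepsilon_{\mathcal H}$ for all $k$, and $|v(g^\circ,\pi)-v^\pi|\le\varepsilon_{\mathcal H}$ for all $\pi\in\Pi$.

**Assumption 6.2 (Compatibility).** There are $\kappa\ge1$, $\varepsilon_k\ge0$ and $d_k\in[1,n_k^2/t_k]$ such that the following hold for each $k$.

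(i) Every $\psi\in\Psi_k$ satisfies $\mathbb E_{\mu_k}[\psi\otimes\psi]\preceq I$, $\mathbb E_{\mu_k}|\psi|^2\le d_k$ and $t_k\sup|\psi|^2\le n_k+d_k$.

(ii) For every $h\in\mathcal H$ there are $\psi\in\Psi_k$ and $\beta$ with
$$\|\mathcal T_kh-\langle\beta,\psi\rangle\|_{\mu_k}\le\varepsilon_k,\qquad|\beta|\le\kappa(\|\mathcal T_kh\|_{\mu_k}+\varepsilon_k).$$

Let $N_k(u)$ be the covering number of the coordinates of $\mathcal H$ that appear in $\alpha_k$. Define the entropy integral and the associated critical radius by
$$J_k(s)=\int_0^s\sqrt{\log N_k(u)}\,\mathrm du,\qquad\zeta_k=\inf\{s>0:J_k(s)\le\sqrt{n_k}\,s^2\}.$$

**Assumption 6.3 (Regularity).** The observed reward and all coordinates of all $h\in\mathcal H$ are bounded by one, and $J_k(2)<\infty$.

Assumption 6.1 follows from the realizability assumption of Chen et al. (2023). Lemma 6.6 derives Assumption 6.2 from their compatibility assumption. If the entropy integral diverges, we replace $\mathcal H$ by a net.

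Our bounds are stated in terms of $w_k=J_k(2)+\sqrt{t_k}$ and
$$\rho_k^2=e_k+\min\Big\{\zeta_k^2,\frac{d_k}{n_k}\Big\}+\frac{w_k^2+w_k\sqrt{d_k}}{n_k}.\tag{3}$$

**Theorem 6.4 (Uncertainty quantification).** There are universal constants $C_0,C$ with the following property. Let Assumptions 6.1 and 6.3 hold, and let
$$e_k\ge2\varepsilon_{\mathcal H}^2+C_0\big(t_k+\sqrt{d_kt_k}\big)/n_k.\tag{4}$$
On an event of probability at least $1-\xi$, whenever the dictionaries satisfy Assumption 6.2,

(i) $h^\circ\in\mathrm{CI}$, and

(ii) $\|\mathcal T_kh\|_{\mu_k}\le C\kappa\rho_k+\varepsilon_k$ for all $h\in\mathrm{CI}$ and all $k$.

*Proof.* See §B.1.

**Theorem 6.5 (Sub-optimality for CCB-IV and CCB-PV).** Under the same conditions and on the same event, every covered $\pi\in\Pi$, with weights $b_k$, satisfies
$$v^\pi-v^{\hat\pi}\le\sum_{k=1}^K\|b_k\|_{\mu_k}\,(C\kappa\rho_k+\varepsilon_k)+\varepsilon_{\mathcal H}.$$
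If $\pi^*$ is covered, this bounds $\mathrm{SubOpt}(\hat\pi)$.

*Proof.* See §B.2.

**Lemma 6.6 (Whitening).** Let $t_k\le n_k$ and $\lambda\ge C_1t_k/n_k$, for a universal $C_1\ge1$. Suppose that every $\mathcal T_kh$ is within $\varepsilon_\Theta$ in $L^2(\mu_k)$ of some $\langle\theta,\phi\rangle$, where $\phi$ is a raw map and $|\theta|\le R$. Write $G=\mathbb E_{\mu_k}[\phi\otimes\phi]$, and let $d_k\in[1,n_k]$ bound $\operatorname{tr}[G(G+\lambda I)^{-1}]$ for every raw map. Then, with probability at least $1-\xi$, the dictionaries (2) satisfy Assumption 6.2 with $\kappa=\sqrt3$ and $\varepsilon_k=\varepsilon_\Theta+R\sqrt\lambda$.

**Corollary 6.7 (Arbitrary test classes).** Let Assumptions 6.1 and 6.3 hold, and let $\pi^*$ be covered. Suppose that every $\mathcal T_kh$ is within $\varepsilon_\Theta$ in $L^2(\mu_k)$ of a class $\Theta_k$ bounded by two. Fix $u>0$ such that $t_k=\log(10Kn_kN(\Theta_k,u)/\xi)\le n_k$. Then Algorithm 1 can be tuned so that, with probability at least $1-2\xi$,
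$$\mathrm{SubOpt}(\hat\pi)\lesssim\sum_k\|b_k\|_{\mu_k}\Big(\varepsilon_{\mathcal H}+\varepsilon_\Theta+u+\frac{J_k(2)+\sqrt{t_k}}{\sqrt{n_k}}\Big).$$

*Proof.* See §B.3 for both statements.

**Significance of the main theorems.** Evaluated by covering numbers, (1) gives a squared radius of about $\zeta_k^2+d_k/n_k$ for a $d_k$-dimensional test space. In (3) this sum becomes a minimum, plus the last term. That term is at most of order $\zeta_k^2+(d_k+t_k)/n_k$, because $J_k(2)\le3\sqrt{n_k}\zeta_k$ when $\zeta_k\le1$. For a fixed class with a finite entropy integral and a single feature map, it is only $\tilde O(\sqrt{d_k}/n_k)$.

For some classes the Rademacher critical radius is smaller than its entropy bound. In that case one may intersect CI with the CAP confidence set. Under the assumptions of both papers, both sets contain $h^\circ$, and §B.2 gives the smaller of the two guarantees.

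## 7 Minimax Rates

**Definition 7.1.** Fix $p,q>0$ and $L\ge1$. An instance is *regular* if:

- $\log N(\mathcal H,u)\le Lu^{-p}$ for all $u>0$, and $Y$ and $\mathcal H$ are bounded by one;
- $\mathcal H$ contains a solution of the IES whose last coordinate is $g^*$;
- $\pi^*$ is covered, with $\sum_k\|b_k\|_{\mu_k}\le L$;
- a record belongs to each $\mathcal D_k$ with probability at least $1/L$.

We impose one of two conditions on the conditional moments, for every $k$.

**(E) Entropy.** $\mathcal T_k\mathcal H$ lies in a known class $\Theta_k$, bounded by two, with $\log N(\Theta_k,u)\le Lu^{-q}$ for all $u>0$.

**(W) Width.** For each integer $j\ge1$ there is a known finite-dimensional map $\phi(Z_k)$ with $|\phi|^2\le Lj$ and $L^{-1}I\preceq\mathbb E_{\mu_k}[\phi\phi^\top]\preceq LI$. Its span approximates every $\mathcal T_kh$ within $Lj^{-1/q}$ in $L^2(\mu_k)$.

Define
$$r_E=\max\{2+q,\ p\},\qquad r_W=\max\Big\{2+\min\{p,q\},\ p,\ 2+\frac q2,\ 1+\frac{p+q}2\Big\}.$$

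**Theorem 7.2 (Upper bound).** On regular instances, Algorithm 1 run on a net of $\mathcal H$ has expected sub-optimality $\tilde O(T^{-1/r_E})$ under (E) and $\tilde O(T^{-1/r_W})$ under (W).

*Proof.* See §B.4.

**Theorem 7.3 (Lower bound).** For all $p,q>0$ there are $L,c>0$ such that the following holds for all large $T$, in each of CCB-IV and CCB-PV. There is a finite family of regular instances satisfying (W), with common $\mathcal H$, $\Pi$, $\tilde p$ and feature maps, on which every algorithm with output in $\Pi$ has
$$\max_{\text{instances}}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\,T^{-1/r_W}.$$
The same holds for (E), with common test classes and exponent $r_E$.

*Proof.* See §C.

**Implications of the main theorems.** If $p\ne q$, each of the four terms of $r_W$ is strictly below $2+\max\{p,q\}$. The instances behind the terms $p$ and $2+q/2$ have only two policies and two candidate CATEs. Under these assumptions, therefore, no debiasing method can achieve a rate that depends on the policy class alone.

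## 8 Applications

**Linear classes.** Suppose that the bridge classes are linear of total dimension $m$, with coefficients and features in unit balls. Suppose that the test classes are linear of dimension at most $d$ and radius $R$, and that there is no misspecification. Up to scaling, this is the structure in the treatment-regime application of Chen et al. (2023), where their radius is $\tilde O(\sqrt{(m+d)/n_k})$.

Here $J_k(2)\lesssim\sqrt m$ and $\zeta_k^2\lesssim m\log(en_k)/n_k$. Take $\lambda=C_1t_k/n_k$ and $d_k=\min\{d,n_k\}$ in Lemma 6.6, with equality in (4). Theorem 6.5 gives
$$\mathrm{SubOpt}(\hat\pi)\lesssim\sum_k\|b_k\|_{\mu_k}\sqrt{\frac{(R^2+m+\sqrt{md})\,t_k}{n_k}}.$$
No eigenvalue condition is needed.

**Smooth classes.** Take CCB-IV with finitely many actions, $X\in[0,1]^4$ and $Z\in[0,1]^3$. Let each $Z_k$ have a $\mu_k$-density bounded above and below. Let the bridges and conditional moments lie in Hölder balls of smoothness two. Then $p=2$, and piecewise polynomials give (W) with $q=7/2$. On regular instances, (1) yields $T^{-2/11}$ and Theorem 7.2 yields $\tilde O(T^{-1/4})$.

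## 9 Conclusion

A cross-fitted loss makes pessimistic policy learning minimax optimal, up to logarithms, across all polynomial complexity regimes. The optimality is a worst-case statement over classes obeying Definition 7.1, and the hard classes depend on $T$. A particular class may permit a faster rate. The thresholds require a bound on $\varepsilon_{\mathcal H}$, as in CAP, and we have not addressed computational efficiency.

## References

- Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics*.
- Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.*
- Baquet, G. and Van Bever, G. (2026). Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391.
- Bibaut, A., Kallus, N. and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.
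- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Breunig, C. and Chen, X. (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica*.
- Chen, S., Wang, Y., Wang, Z. and Yang, Z. (2023). A unified framework of policy learning for contextual bandit with confounding bias and missing observations. arXiv:2303.11187.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.
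- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liao, J., Ren, H. and Yang, Z. (2026). Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253.
- Lu, M., Min, Y., Wang, Z. and Yang, Z. (2022). Pessimism in the face of confounders. arXiv:2205.13589.
- Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
- Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.*
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.*
- Shao, D., Soleymani, A., Quinzan, F. and Kwiatkowska, M. (2024). Learning decision policies with instrumental variables through double machine learning. arXiv:2405.08498.
- Shen, Z., Chen, Z., Meunier, D., Steinwart, I., Gretton, A. and Li, Z. (2025). Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.
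- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

## A Proof of the Identification Result

Since $b_k$ is a function of $Z_k$, we have $\mathbb E_{\mu_k}[b_k\mathcal T_kh]=\mathbb E_{\mu_k}[b_k\alpha_k]$. In both models, $\mu_2$ is $\mu_1$ conditioned on one more indicator, and that indicator is caused by variables in $Z_2$. Hence $Y$ has the same law given $Z_2$ under both measures, and
$$\mathbb E_{\mu_1}[b_1\alpha_1]+\mathbb E_{\mu_2}[b_2\alpha_2]=\mathbb E_{\mu_1}[b_1(\alpha_1+\alpha_2)].\tag{5}$$

**CCB-IV.** Here $\alpha_1+\alpha_2=g-Y$. The variable $Y-g^*=\epsilon-\mathbb E[\epsilon\mid X]$ has mean zero given $(X,Z)$. This remains true under $\mu_1$, because $R_Z$ is caused by $(X,Z)$. Thus (5) equals $\mathbb E_{\mu_1}[b_1(g-g^*)]=v(g,\pi)-v^\pi$.

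**CCB-PV.** Here $\alpha_1+\alpha_2=h_2-Y$. The indicators defining $\mu_1$ are caused by $(Z,U,A,X)$. So under $\mu_1$, given $(U,X,A)$, the pair $(W,Y)$ keeps its law and is independent of $Z$. Using the definition of $b_1$ and then $W\perp A\mid(U,X)$, we find that (5) equals
$$\int\mathbb E[h_2(a,W,x)-Y\mid u,x,a]\,P(\mathrm du\mid x)\pi(\mathrm da\mid x)\tilde p(\mathrm dx)=\mathbb E_\nu[h_2(A',W,X)]-v^\pi.$$

For $k=3,4$, the law of $\alpha_k$ given $Z_k$ is the same under $\mu_k$ and $\nu$. The last two terms of the sum therefore add up to
$$\mathbb E_\nu[\alpha_3+\alpha_4]=v(g,\pi)-\mathbb E_\nu[h_2(A',W,X)].$$
Adding the two displays proves Lemma 4.2. ∎

## B Proof of the Main Results

We use facts (F1)–(F5) and Lemma D.1 from §D. Write $\|\cdot\|_{L^t}$ for moment norms. By Markov's inequality, a variable exceeds $e$ times its $L^t$ norm with probability at most $e^{-t}$.

### B.1 Proof of Theorem 6.4

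Fix $k$ and drop it from the notation. Condition on which records belong to $\mathcal D_k$ and on fold 0. Folds 1 and 2 are then independent i.i.d. samples from $\mu$. Fix $\psi\in\Psi$ satisfying Assumption 6.2(i).

In Parts I–III we divide $\alpha$ by two, which affects only constants. Then $|\alpha(h)|\le1$ and $|\alpha(h)-\alpha(h')|\le\|h-h'\|$, where $\|\cdot\|$ is the sup-norm defining $N_k$.

Let $m_h=\mathbb E[\alpha(h)\psi]$, and write the two fold averages as $m_h+x_h$ and $m_h+x_h'$. Since $\mathbb E[\psi\otimes\psi]\preceq I$, the Cauchy–Schwarz inequality gives
$$|m_h|\le\|\mathcal Th\|_\mu\le1,\qquad|m_h-m_{h'}|\le\|h-h'\|.\tag{6}$$
The inner product $\mathcal L_\psi(h)$ of the two averages satisfies
$$\mathcal L_\psi(h)-|m_h|^2=\langle x_h,x_h'\rangle+\langle m_h,x_h\rangle+\langle m_h,x_h'\rangle.$$

Put $\Gamma=1+d/n$. We will show that, with probability at least $1-5ne^{-t}$, all $h\in\mathcal H$ satisfy
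$$\big|\mathcal L_\psi(h)-|m_h|^2\big|\le\tfrac12|m_h|^2+C\Delta,\qquad\Delta=\min\Big\{\zeta^2,\frac dn\Big\}+\frac{w\sqrt d+\Gamma w^2}n.\tag{7}$$

**Part I: Gram operators.** Let $\hat\Sigma$ and $\hat\Sigma'$ be the averages of $\psi\otimes\psi$ on the two folds. We have $t\sup|\psi|^2/n\le\Gamma\le2d$. So (F5) and (F3) give
$$\big\|\|\hat\Sigma\|_{\rm op}\big\|_{L^t}\lesssim\Gamma,\qquad\|\operatorname{tr}\hat\Sigma\|_{L^t}\lesssim d.\tag{8}$$

Given fold 1, $\operatorname{tr}(\hat\Sigma\hat\Sigma')$ is the average of the independent nonnegative variables $\langle\psi_j',\hat\Sigma\psi_j'\rangle$. Each has mean at most $\operatorname{tr}\hat\Sigma$ and is at most $\|\hat\Sigma\|_{\rm op}\sup|\psi|^2$. By (F3), the conditional $L^t$ norm of the average is $\lesssim\operatorname{tr}\hat\Sigma+\Gamma\|\hat\Sigma\|_{\rm op}$. Hence
$$\|\operatorname{tr}(\hat\Sigma\hat\Sigma')\|_{L^t}\lesssim d+\Gamma^2.\tag{9}$$

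**Part II: the quadratic term.** Let $a_h,a_h'\in[-1,1]^n$ list the values of $\alpha(h)$ on the two folds, and let $B_{ji}=\langle\psi_j',\psi_i\rangle$. Symmetrize fold 1 given fold 2, and then fold 2 given everything else. With independent Rademacher vectors $\sigma,\sigma'$, this gives
$$\Big\|\sup_h|\langle x_h,x_h'\rangle|\Big\|_{L^t}\le\frac4{n^2}\Big\|\sup_h|\langle\sigma'\circ a_h',B(\sigma\circ a_h)\rangle|\Big\|_{L^t}.$$
We have $\|B\|_F^2=n^2\operatorname{tr}(\hat\Sigma\hat\Sigma')$ and $\|B\|_{\rm op}^2\le n^2\|\hat\Sigma\|_{\rm op}\|\hat\Sigma'\|_{\rm op}$. Apply Lemma D.1(b) given the data, and then (8) and (9). With probability at least $1-e^{-t}$,
$$\sup_h|\langle x_h,x_h'\rangle|\lesssim(w\sqrt d+\Gamma w^2)/n.\tag{10}$$

**Part III: the linear terms.** We bound $\langle m_h,x_h\rangle$ in two ways.

First, symmetrize and apply Lemma D.1(a) to the map $y\mapsto\sum_iy_i\psi_i$. Its squared Frobenius and operator norms are $n\operatorname{tr}\hat\Sigma$ and $n\|\hat\Sigma\|_{\rm op}$. By (8), with probability at least $1-e^{-t}$, all $h$ satisfy
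$$|\langle m_h,x_h\rangle|\le\tfrac14|m_h|^2+|x_h|^2\le\tfrac14|m_h|^2+C(d+\Gamma w^2)/n.\tag{11}$$

Second, $\langle m_h,x_h\rangle=(\hat{\mathbb E}_1-\mathbb E)f_h$ for $f_h=\alpha(h)\langle m_h,\psi\rangle$. Fix $s\le1$ and consider the hypotheses with $|m_h|\le s$. In the empirical $L^2$ norm, $f_h$ has size at most $\|\hat\Sigma\|_{\rm op}^{1/2}s$. By (6), $f_h-f_{h'}$ has size at most $2\|\hat\Sigma\|_{\rm op}^{1/2}\|h-h'\|$. So (F4) and (8) give, with probability at least $1-e^{-t}$,
$$\sup_{|m_h|\le s}|\langle m_h,x_h\rangle|\lesssim\sqrt{\frac\Gamma n}\big(J(s)+s\sqrt t\big)\le\frac{J(s)+s\sqrt t}{\sqrt n}+\frac{w\sqrt d}n.$$

Since $J$ is nondecreasing and $J(s)/s$ is nonincreasing, $J(s)\le\sqrt n\,\zeta(s+\zeta)$. Take a union bound over the at most $n$ values $s=2^{-i}$, $0\le i\le\lceil\log_2n\rceil$. Each $h$ admits such a value with $|m_h|\le s\le2|m_h|+1/n$. Young's inequality then gives, with probability at least $1-ne^{-t}$ and for all $h$,
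$$|\langle m_h,x_h\rangle|\le\tfrac14|m_h|^2+C\big(\zeta^2+t/n+w\sqrt d/n\big).\tag{12}$$

The same bounds hold for $x_h'$. Combining (10) with the better of (11) and (12) proves (7). The failure probability is at most $(3+2n)e^{-t}\le5ne^{-t}$.

**Part IV: the confidence set.** Return to the original scale of $\alpha$. Apply (7) both to $\mathcal H$ and to the singleton $\{h^\circ\}$, for every $\psi$ and $k$. By the choice of $t_k$, the total failure probability is at most $\xi$.

For the singleton, $\zeta=0$ and $w=\sqrt t$. Since $dt\le n^2$, we get $\Delta\le(t+2\sqrt{dt})/n$. Also $|m_{h^\circ}|\le\varepsilon_{\mathcal H}$. For $C_0$ large enough, (4) gives $\mathcal L_k(h^\circ)\le e_k$, which proves (i).

Now let $h\in\mathrm{CI}$. By (7), $|m_h|^2\lesssim e_k+\Delta$ for every $\psi$. If $w\sqrt d\le n$, then $dw^2/n^2\le w\sqrt d/n$, so $|m_h|\lesssim\rho$. Otherwise $\rho\ge1$ and the same conclusion is immediate.

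Take $\psi$ and $\beta$ from Assumption 6.2(ii), and put $y=\|\mathcal Th\|_\mu$. Then
$$y^2\le\langle\beta,m_h\rangle+\varepsilon y\le\kappa(y+\varepsilon)|m_h|+\varepsilon y.$$
Either $y\le\varepsilon$, or this inequality gives $y\le2\kappa|m_h|+\varepsilon$. This proves (ii). ∎

### B.2 Proof of Theorem 6.5

By Assumption 6.1, Theorem 6.4(i) and the definition of $\hat\pi$,
$$v^{\hat\pi}+\varepsilon_{\mathcal H}\ge v(g^\circ,\hat\pi)\ge\inf_{h\in\mathrm{CI}}v(g,\hat\pi)\ge\inf_{h\in\mathrm{CI}}v(g,\pi).$$
Lemma 4.2 gives $v(g,\pi)\ge v^\pi-\sum_k\|b_k\|_{\mu_k}\|\mathcal T_kh\|_{\mu_k}$. Theorem 6.4(ii) completes the proof. ∎

### B.3 Proof of Lemma 6.6 and Corollary 6.7

Let $\hat G=\hat{\mathbb E}_0[\phi\otimes\phi]$. Apply (F5) to $(G+\lambda I)^{-1/2}\phi$, whose squared norm is at most $1/\lambda$. For $C_1$ large enough, with probability at least $1-e^{-t}$,
$$\tfrac12(G+\lambda I)\preceq\hat G+\lambda I\preceq\tfrac32(G+\lambda I).$$
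A union bound over raw maps and equations costs at most $\xi$.

The left inequality gives $\mathbb E[\psi\otimes\psi]\preceq I$ and $\mathbb E|\psi|^2\le\operatorname{tr}[G(G+\lambda I)^{-1}]\le d$. Moreover $|\psi|^2\le1/\lambda\le n/t$.

Next, $\langle\theta,\phi\rangle=\langle\beta,\psi\rangle$ for $\beta=\sqrt2(\hat G+\lambda I)^{1/2}\theta$. The right inequality gives
$$|\beta|^2\le3\big(\|\langle\theta,\phi\rangle\|_\mu^2+\lambda R^2\big)\le3\big(\|\mathcal Th\|_\mu+\varepsilon_\Theta+R\sqrt\lambda\big)^2.$$
This proves the lemma.

For the corollary, let the raw maps be the elements of a $u$-net of $\Theta_k$, divided by two. Apply the lemma with $R=2$, $d_k=1$, $\lambda=C_1t_k/n_k$ and approximation error $\varepsilon_\Theta+u$. With equality in (4), we get $\rho_k\lesssim\varepsilon_{\mathcal H}+w_k/\sqrt{n_k}$. Now apply Theorem 6.5, noting that $\|b_1\|_{\mu_1}\ge\mathbb E_{\mu_1}b_1=1$. ∎

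### B.4 Proof of Theorem 7.2

Let $r$ be the relevant exponent, $\delta=T^{-1/r}$ and $\xi=1/T$. Run the algorithm on a minimal $\delta$-net of $\mathcal H$, with $\varepsilon_{\mathcal H}=2\delta$ and equality in (4). The net satisfies Assumption 6.1 and has $\log N_k(u)\lesssim\max\{u,\delta\}^{-p}$. Therefore
$$J_k(2)=\tilde O(1+\delta^{1-p/2}),\qquad\zeta_k^2\lesssim\delta^{-p}/n_k.$$
With probability $1-O(1/T)$, all $n_k\asymp T$. The sub-optimality is at most two, so all failure events contribute $O(1/T)$ to its expectation.

**Case (E).** Apply Corollary 6.7 with $u=\delta$. Here $t_k\lesssim\delta^{-q}+\log T=o(T)$. The squared bound is
$$\tilde O\big(\delta^2+(\delta^{-q}+\delta^{2-p})/T\big)=\tilde O(\delta^2).$$

**Case (W).** Take $j=\lceil\delta^{-q}\rceil$, $\Psi_k=\{\phi/\sqrt L\}$ and $d_k=jt_k$. Since $q<2r$, we have $d_kt_k\le n_k^2$ for large $T$, so Assumption 6.2(i) holds. Projecting $\mathcal T_kh$ on the span of $\phi$ gives Assumption 6.2(ii) with $\kappa=L$ and $\varepsilon_k=L\delta$. By (3),
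$$\rho_k^2=\tilde O\Big(\delta^2+\frac{\delta^{-\min\{p,q\}}+\delta^{2-p}+\delta^{-q/2}+\delta^{1-(p+q)/2}}T\Big).$$
Each of the four fractions is at most $\delta^2$, by the corresponding term of $r_W$. Theorem 6.5 completes the proof. ∎

## C Proof of the Lower Bounds

We build one family of instances for each term of $r_W$ and $r_E$. The reductions are Assouad's method and the chi-squared method for mixtures (Tsybakov, 2009; Ingster and Suslina, 2003). Indicators equal one unless stated otherwise, and $\tilde p$ is the observational law of $X$.

### C.1 Three Tools

**Lemma C.1 (Step functions).** Suppose that each function in $\mathcal T_k\mathcal H$ is bounded by $B\le2$, is constant on each of $N$ known disjoint cells, and vanishes elsewhere. Suppose that the cells have $\mu_k$-mass $\asymp1/N$ and that $N\lesssim B^{-q}$. Then (E) and (W) hold for equation $k$.

*Proof.* For (E), use all such step functions. Their entropy is zero for $u\ge B$, and at most $N\log(2B/u)\lesssim u^{-q}$ otherwise.

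For (W) with $j\ge N$, use the cell indicators multiplied by $\sqrt N$. For $j<N$, use $\phi\equiv1$. The error is then at most $B\lesssim j^{-1/q}$. ∎

Similarly, a finite class with diameter $O(B)$ and log-cardinality $O(B^{-p})$ has entropy $O(u^{-p})$.

**Lemma C.2 (Hidden coordinate).** For $\omega=\pm1$ and $j\le N$, let one record have density $1+f_{\omega,j}$ with respect to a fixed law $P_0$. Suppose that $|f_{\omega,j}|\le a$, that $\mathbb E_0[f_{\omega,j}f_{\omega,j'}]=0$ for $j\ne j'$, and that $N\ge4(1+a^2)^T$. Let $\bar P_\omega$ be the law of $T$ records, averaged over a common uniform $j$. Then $\mathrm{TV}(\bar P_+,\bar P_-)\le1/2$.

*Proof.* We have
$$\chi^2(\bar P_\omega\|P_0^T)=N^{-2}\sum_{j,j'}\big(1+\mathbb E_0[f_{\omega,j}f_{\omega,j'}]\big)^T-1\le(1+a^2)^T/N\le1/4.$$
So each mixture is within $1/4$ of $P_0^T$ in total variation. ∎

**Labels in the reward.** Given a finite set of labels, fix an injection $c$ from it into $(0,\delta/2)$. Let $\mathrm{tag}_\delta(\ell)=\pm c(\ell)$, with an independent uniform sign. The tag has mean zero given all other variables. If $Y=\delta I+\mathrm{tag}_\delta(\ell)$ for an integer $I$, then observing $Y$ is equivalent to observing $I$, $\ell$ and the sign. In particular, a bridge function can read $\ell$ from $Y$.

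### C.2 A Core Experiment

Let $s\le1/8$, $\gamma\le1/2$ and $\rho=\gamma s$. Let $F_+$ and $F_-$ have mean zero under a probability measure $\lambda_0$, with
$$|F_\pm|\le4s,\qquad|F_+-F_-|\le16\rho.\tag{13}$$

The parameters are $\omega\in\{\pm1\}^M$ and $\tau\in\{\pm1\}^{M\times Q}$. Draw $(X,I,\varsigma)$ uniformly from $[M]\times[Q]\times\{\pm1\}$, and put $S=\tau_{X,I}\varsigma$. Then draw $V$ with $\lambda_0$-density $1+SF_{\omega_X}$. The learner sees $(X,I,\varsigma,V)$. Let $\bar P_\omega$ be the law of $T$ records, averaged over uniform $\tau$.

**Lemma C.3.** If $\omega$ and $\omega'$ differ in one coordinate, then
$$\mathrm{KL}(\bar P_\omega\|\bar P_{\omega'})\lesssim\rho^2\min\Big\{\frac TM,\ \frac{s^2T^2}{M^2Q}\Big\}.$$

*Proof.* Condition on the cells $(X,I)$ of all records. Different cells are then independent, and only $Q$ cells are affected. Consider one of them, with hidden sign $\tau$ and $n$ records. By symmetry it suffices to compare $F_+$ with $F_-$ in this order. All one-record densities are at least $1/2$. So the divergence between two of them is at most twice their squared sup-distance.

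By (13), the joint laws of $\tau$ and the first $i$ records have divergence at most $512\,i\rho^2$. In particular, the cell contributes $O(n\rho^2)$.

For the second bound, let $\tau_i^\pm$ be the posterior mean of $\tau$ after $i$ records under $F_\pm$. The chain rule bounds the expected divergence between the two posteriors by the joint divergence. Pinsker's inequality then gives
$$\mathbb E_+(\tau_i^+-\tau_i^-)^2\lesssim i\rho^2.$$
Under $F\equiv0$ the posterior mean is zero. The same argument, comparing $F_+$ with $0$, gives $\mathbb E_+(\tau_i^+)^2\lesssim is^2$.

Given the first $i$ records, the next one has density $1+\tau_i^\pm\varsigma F_\pm$. Its expected conditional divergence is at most
$$2\,\mathbb E_+\big(16\rho|\tau_i^+|+4s|\tau_i^+-\tau_i^-|\big)^2\lesssim i\rho^2s^2.$$
Summing over $i<n$, the cell contributes $O(n(n-1)\rho^2s^2)$.

Finally, $\mathbb En=T/(MQ)$ and $\mathbb E[n(n-1)]\le T^2/(MQ)^2$. Summing over the $Q$ cells proves the lemma. ∎

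### C.3 Embedding in the Two Models

Assume that
$$M\le\gamma^{-\min\{p,q\}},\qquad MQ\le\rho^{-q}.\tag{14}$$
In both embeddings, each coordinate of $h$ has a prescribed form indexed by a sign vector in $\{\pm1\}^M$. We let $\mathcal H$ be the product class, in which these vectors vary independently. It has diameter at most $2\gamma$ and log-cardinality $O(M)$, so its entropy is $O(u^{-p})$.

**CCB-IV.** Let $Z=(X,I,\varsigma)$ and $V=(A,Y)$, with $\lambda_0$ uniform on $\{\pm1\}\times[-1,1]$. Put
$$F_\pm(a,y)=2sa\,\chi(y\mp\gamma a),\qquad\chi(y)=(2-4|y|)_+.$$
The function $\chi$ is a 4-Lipschitz probability density on $[-\frac12,\frac12]$, bounded by two. Hence (13) holds and $\mathbb E[A\mid Z]=sS$.

Set $\epsilon=Y-\gamma\omega_XA$. Its density given $Z$ at the point $y$ is
$$\sum_{a=\pm1}\Big(\tfrac14\mathbf 1\{|y+\gamma\omega_Xa|\le1\}+\tfrac s2Sa\,\chi(y)\Big)=\tfrac14\sum_{a=\pm1}\mathbf 1\{|y+\gamma a|\le1\}.$$
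This is symmetric and does not depend on $Z$. Taking $U=\epsilon$ gives a CCB-IV with $g^*(x,a)=\gamma\omega_xa$. Since $Z$ contains $X$, the choice $h_1=g=g^*$ solves the IES.

Each $\mathcal T_1h$ is bounded by $2\rho$ and is a step function on the $2MQ$ values of $Z$. Each $\mathcal T_2h$ is bounded by $2\gamma$ and is a step function on the $2M$ values of $(X,A)$. Both partitions are uniform, so Lemma C.1 applies by (14).

Let $\Pi$ consist of the policies $\pi_{\omega'}(a\mid x)=(1+s\omega'_xa)/2$. The optimal one is $\pi_\omega$. Since $\mathbb E[S\mid X,A]=sA$, it is covered by $b_1=b_2=1+\omega_XS$. With $d_H$ the Hamming distance,
$$\mathrm{SubOpt}(\pi_{\omega'})=2\rho\,d_H(\omega,\omega')/M.$$

**CCB-PV.** Let $A$ be uniform on $\{-1,0,1\}$ and independent of $X$.

- If $A\ne0$, let $Z=(I,\varsigma)$, $U=S$ and $V=(W,Y_0)$. Here $\lambda_0$ is uniform on $\{\pm1\}^2$ and $F_\pm(w,y)=sw\pm\rho y$, which satisfies (13).
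- If $A=0$, let $Z$ be a dummy value, let $U=1$, and let $W\in\{\pm1\}$ have mean $s$.

Set $Y=AY_0/2+\mathrm{tag}_{1/2}(W)$, reading the first term as zero when $A=0$. In every arm $W$ has mean $sU$ given $(U,X)$, so both proxy conditions hold. The data can be simulated from the core experiment without knowing $(\omega,\tau)$. Thus the bound of Lemma C.3 applies to them.

We have $\mathbb E[Y\mid U,X,A]=\rho\omega_XAU/2$ and $\mathbb E[U\mid X]=1/3$. Hence $g^*(x,a)=\rho\omega_xa/6$. Let $W(y)$ be the label read from $y$. The IES is solved by $g^*$ together with
$$h_1=\gamma\omega_xa\,W(y)/2,\qquad h_2=\gamma\omega_xaw/2,\qquad h_3=\gamma\omega_xa'\,W(y)/2.$$
Each $\mathcal T_1h$ is bounded by $\rho$ and is a step function on $4MQ$ cells. The other conditional moments are bounded by $\gamma$ and are step functions on at most $4M$ cells, each of mass $\asymp1/M$. Lemma C.1 applies.

Let $\Pi$ consist of the deterministic policies $\pi_{\omega'}:x\mapsto\omega'_x$. When $A\ne0$, the confounder is a function of $(X,Z)$. So $\pi_\omega$ is covered by
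$$b_1=b_2=\mathbf 1\{A=\omega_X\}/P(A\mid U)\le6,\qquad b_3=b_4=3\cdot\mathbf 1\{A'=\omega_X\}.$$
Finally, $\mathrm{SubOpt}(\pi_{\omega'})=\rho\,d_H(\omega,\omega')/(3M)$.

All these instances are therefore regular and satisfy both (E) and (W), with $L$ depending only on $(p,q)$.

### C.4 The Exponents Involving $q$

Suppose that the divergence in Lemma C.3 is at most $1/2$. Then neighboring laws are within $1/2$ in total variation. Under uniform $(\omega,\tau)$, any algorithm errs on each coordinate of $\omega$ with probability at least $1/4$. Its average sub-optimality is therefore at least $\rho/12$.

For small $\delta$, each of the following choices satisfies (14) and has $\rho\asymp\delta$.

| $s$ | $\gamma$ | $M$ | $Q$ | Divergence bound |
|---|---|---|---|---|
| $1/8$ | $\delta$ | $\lfloor\delta^{-\min\{p,q\}}\rfloor$ | $1$ | $O(T\delta^{2+\min\{p,q\}})$ |
| $\delta$ | $1/2$ | $1$ | $\lfloor\delta^{-q}\rfloor$ | $O(T^2\delta^{4+q})$ |
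| $1/8$ | $\delta$ | $\lfloor\delta^{-p}\rfloor$ | $\lfloor\delta^{p-q}\rfloor$, for $q\ge p$ | $O(T^2\delta^{2+p+q})$ |

Choose $\delta$ so that the last column is a small constant. This gives the exponents $2+\min\{p,q\}$, $2+q/2$ and, for $q\ge p$, $1+(p+q)/2$. For $q<p$, the last exponent is the mean of $2+\min\{p,q\}$ and $p$, so it does not affect $r_W$.

For the exponent $2+q$ under (E), take $M=1$, $\gamma=1/2$ and $s=\delta=(16T)^{-1/(2+q)}$. Replace $(I,\varsigma)$ by a uniform vector $z\in\{\pm1\}^N$, where $N=\lceil4\exp(\delta^{-q})\rceil$. Set $S=z_j$ for an unknown $j$.

The verifications in §C.3 change only for the first equation. There $\mathcal T_1h$ lies in $\{0,\pm2\rho z_i:i\le N\}$ for IV, and in $\{0,\pm\rho az_i:i\le N\}$ for PV. These classes have diameter $O(\delta)$ and log-cardinality $O(\delta^{-q})$, so (E) holds.

Lemma C.2 applies with $f_{\omega,j}=z_jF_\omega$ and $a=4\delta$, because $(1+16\delta^2)^T\le\exp(\delta^{-q})$. The average sub-optimality is again at least $\rho/12\asymp T^{-1/(2+q)}$.

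### C.5 The Exponent $p$

Here missingness makes two models look identical, apart from one hidden coordinate of a label. Let $\delta=T^{-1/p}/2$ and $N=2^{T+2}$. The parameters are $\omega=\pm1$ and $j\le N$. The label is $\ell\in\{\pm1\}^N$. Its coordinate $\ell_j$ equals the variable subject to missingness, and its other coordinates are independent uniform signs.

**CCB-IV.** Let $X$ and $Z$ be independent uniform signs. Given them, let $V$ and $V'$ be independent signs with mean $Z/2$. Set
$$A=\omega XV,\qquad\ell_j=X,\qquad Y=\delta V'+\mathrm{tag}_\delta(\ell),\qquad P(R_X=1\mid X,A,Z)=\frac1{2+\omega XAZ}.$$

Take $g^*(x,a)=\delta\omega xa$ and
$$U=\epsilon=Y-g^*(X,A)=\delta(V'-V)+\mathrm{tag}_\delta(\ell).$$
Given $(X,Z)$, the difference $V'-V$ takes each of the values $\pm2$ with probability $3/16$. So $\epsilon\perp Z\mid X$ and $\mathbb E[\epsilon\mid X]=0$, and this is a CCB-IV with CATE $g^*$.

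The IES is solved by $g^*$ and $h_1=\delta\omega\,\ell_j(y)\,a$. Let
$$\mathcal H=\{\pm\delta\,\ell_i(y)\,a:i\le N\}\times\{\pm\delta xa\},\qquad\Pi=\{x\mapsto x,\ x\mapsto-x\}.$$
The two policies differ in value by $2\delta$. Since $\mathbb E[Z\mid X,A]=V/2$, the optimal policy $x\mapsto\omega x$ is covered by $b_1=1+2Z$ and $b_2=b_1(1+ZV/2)$.

We have $P(x,a,z)=(2+\omega xaz)/16$. Consequently
$$P(x,a,z,R_X=1)=1/16,\qquad P(a,z,R_X=0)=1/8.$$
Given $(X,A,Z,R_X)$, the law of $V'$ depends only on $Z$. So the observed record without $\ell$ has a law that does not depend on $(\omega,j)$.

**CCB-PV.** Let the context be trivial and let $A$ be uniform on $\{-1,0,1\}$. Let $U=W$ be a sign with mean zero if $A\ne0$ and mean $\omega/2$ if $A=0$. Set
$$Z=AU,\qquad\ell_j=W,\qquad Y=\delta AW+\mathrm{tag}_\delta(\ell).$$
When $A=0$, record $W$ with probability $1/(2+\omega W)$. Otherwise always record it.

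The proxy conditions hold because $W=U$ and $Z$ is a function of $(A,U)$. The CATE is $g^*(a)=\delta\omega a/6$. The IES is solved by $g^*$ together with
$$h_1=\delta a\,\ell_j(y),\qquad h_2=\delta aw,\qquad h_3=\delta a'\ell_j(y).$$
Let $\mathcal H$ be the product of the classes obtained by varying $j$ and $\omega$. Let $\Pi$ consist of the actions $\pm1$, whose values differ by $\delta/3$. The optimal action is covered with $b_1=\mathbf 1\{A=\omega\}/P(A\mid U)\le6$. The other weights are bounded, because $W$ is recorded with probability at least $1/3$.

For each $w$ we have $P(W=w,R_W=1\mid A=0)=1/4$. So, again, the observed record without $\ell$ has a law that does not depend on $(\omega,j)$.

**Conclusion of the proof.** In both models, $\mathcal H$ has diameter at most $2\delta$ and log-cardinality $O(T)=O(\delta^{-p})$. A record belongs to each $\mathcal D_k$ with probability at least $1/2$. Each $Z_k$ takes at most 18 values, whose masses are bounded below. By Lemma C.1, the instances are regular and satisfy (E) and (W).

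Let $P_0$ be the law of an observed record in which $\ell$ is replaced by an independent uniform vector. Let $O$ denote the observed record without $\ell$. The true density with respect to $P_0$ is $1+\ell_jc_\omega(O)$. Here $c_\omega(O)=\mathbb E_\omega[X\mid O]$ in CCB-IV and $c_\omega(O)=\mathbb E_\omega[W\mid O]$ in CCB-PV.

Lemma C.2 applies with $a=1$. On average over $(\omega,j)$, any algorithm selects the wrong policy with probability at least $1/4$. Its average sub-optimality is at least $\delta/12\asymp T^{-1/p}$.

Selecting the family with the largest exponent proves Theorem 7.3. ∎

## D Technical Results

Let $t\ge2$, and let $\sigma,\sigma'$ be independent Rademacher vectors in $\mathbb R^n$. The symbol $\circ$ denotes the coordinatewise product. Facts (F1)–(F4) are standard (Ledoux and Talagrand, 1991; Boucheron et al., 2013).

**(F1)** $\|\langle\sigma,y\rangle\|_{L^t}\le\sqrt t\,|y|$. For a linear map $B$ into a Hilbert space, $\||B\sigma|\|_{L^t}\lesssim\|B\|_F+\sqrt t\,\|B\|_{\rm op}$.

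**(F2)** $\|\max_{i\le N}|X_i|\|_{L^t}\le e\max_i\|X_i\|_{L^{t+\log N}}$.

**(F3)** For independent $X_i\in[0,\Lambda]$, $\|\sum_iX_i\|_{L^t}\lesssim\sum_i\mathbb EX_i+t\Lambda$.

**(F4)** The $L^t$ norm of the absolute supremum of a centered empirical process is at most twice that of its Rademacher version. If $\mathcal S\subset\mathbb R^n$ satisfies $\sup_{y\in\mathcal S}|y|\le R$ and has Euclidean covering numbers $N_2(u)$, then
$$\Big\|\sup_{y\in\mathcal S}|\langle\sigma,y\rangle|\Big\|_{L^t}\lesssim\int_0^{2R}\sqrt{\log N_2(u)}\,\mathrm du+R\sqrt t.$$

**(F5)** Let $\psi_1,\dots,\psi_n$ be i.i.d. with $|\psi_i|^2\le\Lambda$ and $\Sigma=\mathbb E[\psi\otimes\psi]\preceq I$. If $t\ge\log n$, their empirical second moment $\hat\Sigma$ satisfies
$$\big\|\|\hat\Sigma-\Sigma\|_{\rm op}\big\|_{L^t}\lesssim\sqrt{\Lambda t/n}+\Lambda t/n.$$

Fact (F5) follows from the argument of Rudelson (1999). Call its left side $y$. Symmetrize, and apply the noncommutative Khintchine inequality in the span of the $\psi_i$, whose dimension is at most $n\le e^t$. This gives $y\lesssim\sqrt{\Lambda t/n}\sqrt{1+y}$, which implies the claim.

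The next lemma is in the spirit of Chevet's inequality.

**Lemma D.1 (Double chaining).** Let $\mathcal A,\mathcal A'\subset[-1,1]^n$ have $\ell_\infty$ covering numbers at most $N(u)$, where $N$ is nonincreasing. Put $w=\int_0^2\sqrt{\log N(u)}\,\mathrm du+\sqrt t$.

(a) For a linear map $B$ from $\mathbb R^n$ into a Hilbert space,
$$\Big\|\sup_{a\in\mathcal A}|B(\sigma\circ a)|\Big\|_{L^t}\lesssim\|B\|_F+w\|B\|_{\rm op}.$$

(b) For an $n\times n$ matrix $B$,
$$\Big\|\sup_{a\in\mathcal A,\,a'\in\mathcal A'}|\langle\sigma'\circ a',B(\sigma\circ a)\rangle|\Big\|_{L^t}\lesssim w\|B\|_F+w^2\|B\|_{\rm op}.$$

*Proof.* For $l\ge0$, let $u_l=2^{1-l}$ and $w_l=\sqrt{t+\log N(u_l)}$. Then $\sum_lu_l\le4$ and $\sum_lu_lw_l\lesssim w$.

Taking differences of successive net approximations, write $a=\sum_{l\ge0}a_l$. Here $\|a_l\|_\infty\le3u_l$, and $a_l$ ranges over at most $N(u_l)^2$ vectors. Decompose $a'$ in the same way.

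Let $G_l=\max_{a_l}|B(\sigma\circ a_l)|$. Apply (F1) to $B\operatorname{diag}(a_l)$ and then (F2), to get
$$\|G_l\|_{L^t}\lesssim u_l(\|B\|_F+w_l\|B\|_{\rm op}).$$
Summing over $l$ proves (a).

For (b), first fix $l\le l'$ and condition on $\sigma$. There are at most $N(u_{l'})^4$ variables of the form $\langle\sigma'\circ a'_{l'},B(\sigma\circ a_l)\rangle$. Each is a Rademacher sum whose coefficient vector has norm at most $3u_{l'}G_l$. By (F1) and (F2), their absolute maximum has conditional $L^t$ norm $\lesssim u_{l'}w_{l'}G_l$. Its unconditional $L^t$ norm is therefore
$$\lesssim u_{l'}w_{l'}\,u_l\,(\|B\|_F+w_l\|B\|_{\rm op}).$$
The sum over $l\le l'$ is $\lesssim w\|B\|_F+w^2\|B\|_{\rm op}$. For $l>l'$, condition on $\sigma'$ and use $B^\top$ in the same argument. ∎
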